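# Random ReLU Neurons Provably Identify Point Clouds at Nearly Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to feed an unordered set to a neural network is to apply a ReLU layer to every element and average the results. At every finite width, such a layer is known to give identical features to some pairs of different sets. This paper studies how different those sets can be. For clouds of $n$ points in the unit ball of $\mathbb R^d$, we show that $\tilde O(nd/\epsilon)$ random neurons separate, *simultaneously*, all pairs whose earth mover's distance $W_1$ is at least $\epsilon$. Their features are at distance $\tilde\Omega(W_1^{3/2}/\sqrt n)$. Up to logarithmic factors, no weights of the same size give a better feature distance, and when $d\ge\log_2 n$ no weights give a smaller width. The points need not be separated, and only one of the two inputs needs to be close to an $n$-point cloud.

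The proof first bounds the infinite-width feature distance with the right power of $n$ and no dependence on $d$. It then writes every feature difference as an average of weighted activation patterns, which carries the bound to finite width without a union bound over clouds.

## 1 Introduction

Deep Sets (Zaheer et al., 2017) and many graph neural networks (Xu et al., 2019) represent a multiset by summing a feature map over its elements. Whatever this sum loses, later layers cannot recover. With an analytic non-polynomial activation, $2nd+1$ neurons suffice to lose nothing. With ReLU, no finite width makes the sum injective (Amir et al., 2023). Yet averaged over random weights, ReLU separates nearby multisets much better than any smooth activation (Davidson and Dym, 2025).

These results leave a basic question open. *How wide must one fixed ReLU layer be to determine every point cloud up to accuracy $\epsilon$, and how stably can it do so?*

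Formally, let $B$ be the unit ball of $\mathbb R^d$ and let $\sigma(z)=\max\{z,0\}$. For neurons $\Theta=(\theta_r)_{r=1}^m$ with $\theta_r=(w_r,b_r)$, and a probability measure $\mu$ on $B$, define
$$
\Phi_\Theta(\mu)=\frac1{\sqrt m}\left(\int\sigma(w_r^\top x+b_r)\,d\mu(x)\right)_{r=1}^m,\qquad D_\Theta(\mu,\nu)=\|\Phi_\Theta(\mu)-\Phi_\Theta(\nu)\|_2 .
$$
An *$n$-point cloud* is a measure $\frac1n\sum_{i=1}^n\delta_{x_i}$ with $x_i\in B$, repetitions allowed. The distance $W_1(\mu,\nu)$ is the minimum of $\mathbb E\|x-y\|_2$ over couplings of $\mu$ and $\nu$. Let $m^*(n,d,\epsilon)$ be the least width at which some $\Theta$ gives different features to every two $n$-point clouds with $W_1\ge\epsilon$.

We prove that for $n\ge2$, $d\ge\log_2n$ and $\epsilon$ below an absolute constant,
$$
m^*(n,d,\epsilon)=\tilde\Theta(nd/\epsilon).
$$
The upper bound holds in every dimension and is attained by random initialization. With high probability, all pairs of clouds with $W_1\ge\epsilon$ satisfy
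$$
\frac{W_1(\mu,\nu)^{3/2}}{C\sqrt n\,\log^2(2n/\epsilon)}\le D_\Theta(\mu,\nu)\le4W_1(\mu,\nu).
$$
The exponent $3/2$ and the factor $\sqrt n$ are optimal in every dimension. For $d<\log_2 n$, our upper and lower bounds on $m^*$ differ by an additional factor $n^{1/d}$, which we do not close.

**Analysis Technique Overview.** We first project both measures to a logarithmic number of dimensions. There $W_1$ is controlled by the $L^1$ norms of $\mu-\nu$ smoothed at dyadic scales, while ReLU features control the $L^2$ norms. A typical smoothing kernel would lose a factor exponential in the reduced dimension when passing between the two, and hence a power of $n$. We use a kernel that is almost the indicator of a cube, which loses only the unavoidable $\sqrt n$.

Next we integrate the gradient of a neuron along an optimal transport plan. This expresses the feature difference as $W_1$ times a convex combination of the functions $(w^\top u)\,\mathbb I\{w^\top x+b>0\}$. This family has $2d$ parameters regardless of $n$, and few of its activation patterns change under small perturbations. Concentration over it therefore costs a factor $d$ rather than $nd$.

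For the lower bound on the width, we find a region that meets only about an $\epsilon$ fraction of the neurons' hyperplanes but leaves a cloud $\Omega(nd)$ degrees of freedom. The Borsuk–Ulam theorem then gives an exact collision.

**Notations.** We write $[m]=\{1,\dots,m\}$ and $\|\cdot\|=\|\cdot\|_2$. The matrix with rows $w_r^\top$ is $\mathbf W$. The Fourier transform of a measure is $\hat\tau(\xi)=\int e^{i\xi^\top x}d\tau(x)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines, and numbered constants are fixed. Tildes hide logarithmic factors.

## 2 Comparison with Previous Results

**Injectivity of Sum Pooling.** Wagstaff et al. (2019) and Wang et al. (2024) studied the latent dimension needed for exact representation with other feature maps. Amir et al. (2023) proved the two injectivity results quoted above, and also showed that sum pooling cannot be bi-Lipschitz. Theorem 5.2 makes their impossibility result quantitative for one ReLU layer, and Theorem 4.1 gives the converse.

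**Stability in Expectation.** The closest work is by Davidson and Dym (2025). They proved that sum-pooled ReLU neurons are lower Hölder in mean square, with optimal exponent $3/2$, so that exponent is theirs. Their guarantee treats the cardinality and dimension as fixed and concerns one pair of clouds at a time. We determine the dependence on $n$ and $d$, and show that a single network of nearly optimal width works for all pairs.

For general measures, Hertrich et al. (2024) bounded $W_1$ by the energy distance with an exponent of order $1/d$. Pegoraro (2026) gave a Hölder bound from a continuum of ReLU ridge integrals in the plane. The sharp exponents for sliced Wasserstein distances also deteriorate with $d$ (Niles-Weed and Shkrob, 2026; Zighem, 2026). All of these use infinitely many features.

**Sorting and Sketching.** Sorted projections give bi-Lipschitz embeddings of point clouds, with distortion bounds quadratic in $n$ (Carrière et al., 2017; Dym et al., 2025). Sorting is a different architecture, and it is not linear in the measure.

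Among linear sketches, Gribonval et al. (2021) showed that about $n^2d$ random Fourier features identify all mixtures of $n$ *separated* atoms. Belhadji and Gribonval (2024) studied the obstacles to reaching $nd$. Poon et al. (2023) obtained a size nearly linear in $n$ for one fixed separated measure. Our bound is nearly linear in $nd$, uniform over measures and free of separation assumptions. It concerns ReLU features and pays a factor $1/\epsilon$. Its error term has the form studied by Indyk and Price (2011) for specially designed sketches in the plane.

**Techniques.** Multiscale bounds on $W_1$ are classical (Charikar, 2002; Indyk and Thaper, 2003). Lemma 4.2 is a known type of inequality (Srebro et al., 2010; Haviv and Regev, 2016), which we prove by the sampling argument of Schapire et al. (1998). Du et al. (2019, Lemma 3.2) extend a lower bound on a ReLU Gram matrix to all weights near initialization by counting the activation patterns that can change. Lemma 4.1 uses their argument, uniformly over all inputs in the ball.

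## 3 Infinite Width Analysis

Fix $n\ge1$ and $\epsilon\in(0,1]$. Let
$$
L=\lceil\log_2(16n/\epsilon)\rceil,\qquad T=C_0\sqrt L,
$$
where $C_0$ is a sufficiently large absolute constant. A *random neuron* has independent $w\sim N(0,I_d)$ and $b\sim\mathrm{unif}[-T,T]$. For probability measures $\mu,\nu$ on $B$, put $\tau=\mu-\nu$ and
$$
\Delta(w,b)=\int\sigma(w^\top x+b)\,d\tau(x),\qquad D_\infty(\mu,\nu)^2=\mathbb E\,\Delta(w,b)^2 .
$$
We measure how far $\mu$ is from having $n$ atoms by its $n$-median cost
$$
Q_n(\mu)=\min_{S\subset B,\ |S|\le n}\int\mathrm{dist}(x,S)\,d\mu(x).
$$
We need one assumption on the pair, in which $C_1$ is another large absolute constant.

**Assumption 3.1.** $W_1(\mu,\nu)\ge\max\{\epsilon,\ C_1L^2Q_n(\mu)\}$.

If $\mu$ has at most $n$ atoms, with any locations and masses, this just says $W_1\ge\epsilon$. The measure $\nu$ is unrestricted.

**Theorem 3.1 (Stability at Infinite Width).** *In every dimension, every pair satisfying Assumption 3.1 has*
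$$
D_\infty(\mu,\nu)^2\ge\frac{c\,W_1(\mu,\nu)^3}{nL^4}.
$$

### 3.1 Proof of Theorem 3.1

We start by relating ReLU features to Fourier features. Define
$$
M(\omega)=\mathbb E_{w\sim N(0,I_d)}|\hat\tau(\omega w)|^2,\qquad I=\int_0^\infty\frac{M(\omega)}{(1+\omega)^4}\,d\omega .
$$
The next two lemmas are proved in Appendix A.

**Lemma 3.1.** *For $T\ge2$, we have $I\le C\big(TD_\infty^2+e^{-(T-1)^2/2}\big)$, with $C$ independent of $T$.*

**Lemma 3.2.** *There is a smooth even probability density $\phi$ on $\mathbb R^L$, supported in $[-1,1]^L$, such that:*

1. *its support has volume at most $e^2$;*
2. *$\|\phi(\cdot-z)-\phi\|_{L^1}\le2\|z\|_1$ for all $z$;*
3. *the measure $d\gamma=(2\pi)^{-L}|\hat\phi(\xi)|^2d\xi$ satisfies $\int(\|\xi\|^{-1}+\|\xi\|^3)\,d\gamma\le CL^3$.*

Write $\phi_s(z)=s^{-L}\phi(z/s)$. Let $S$ attain $Q=Q_n(\mu)$, and let $q(x)$ be a nearest point of $S$ to $x$. For $G\in\mathbb R^{L\times d}$, let $\mu_G,\nu_G,\tau_G$ be the images of $\mu,\nu,\tau$ under $G$. Define
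$$
e_G=\int\|G(x-q(x))\|_1\,d\mu(x),\qquad N_G=\{y\in B:\ \|p-y\|>2\|G(p-y)\|_\infty\text{ for some }p\in S\}.
$$
We take $G$ to have independent standard Gaussian entries. A standard Gaussian lies in $(-\frac12,\frac12)$ with probability less than $\frac12$, so
$$
\mathbb E\,e_G\le LQ,\qquad\mathbb E\,\nu(N_G)\le n2^{-L}\le\epsilon/16. \tag{1}
$$

The following deterministic lemma splits $W_1$ across scales.

**Lemma 3.3.** *Let $s_j=2^js_0$ for $0\le j\le J$, with $s_J\ge1$. For every $G$,*
$$
W_1(\mu,\nu)\le Q+2e_G+2\nu(N_G)+4s_0+4\sum_{j=0}^Js_j\|\tau_G*\phi_{s_j}\|_{L^1}.
$$

*Proof of Lemma 3.3.* Let $f$ be $1$-Lipschitz for the metric $\min\{\|z-z'\|_\infty,1\}$ on $\mathbb R^L$. After subtracting a constant, $|f|\le1$. Put $f_j=f*\phi_{s_0}*\cdots*\phi_{s_j}$, so that
$$
f=(f-f_0)+\sum_{j<J}(f_j-f_{j+1})+f_J .
$$
We have $|f-f*\phi_s|\le s$ for every $s$. Thus $|f-f_0|\le s_0$, and $f_j-f_{j+1}=\phi_{s_j}*g_j$ for some $g_j$ with $|g_j|\le2s_j$. Also $f_J=\phi_{s_J}*g_J$ with $|g_J|\le1\le s_J$. Since $\phi$ is even,
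$$
\int f\,d\tau_G\le2s_0+2\sum_{j=0}^Js_j\|\tau_G*\phi_{s_j}\|_{L^1}. \tag{2}
$$
By Kantorovich–Rubinstein duality, some coupling of $\mu_G$ and $\nu_G$ has cost at most the right side of (2) in this metric. By disintegration, it lifts to a coupling $(x,y)$ of $\mu$ and $\nu$.

If $y\notin N_G$, then $\|q(x)-y\|\le2\min\{\|G(q(x)-y)\|_\infty,1\}$, because $B$ has diameter $2$. Hence
$$
\|x-y\|\le\|x-q(x)\|+2\|G(x-q(x))\|_1+2\min\{\|G(x-y)\|_\infty,1\}.
$$
If $y\in N_G$, we use $\|x-y\|\le2$. Integrating over the coupling proves the lemma. ∎

Next we bound a single scale. This is where the factor $\sqrt n$ arises.

**Lemma 3.4.** *Let $0<\bar s\le4$, and let $s=\bar s/\rho$, where $\rho\sim\mathrm{unif}[1,2]$ is independent of $G$. Then*
$$
\mathbb E\big[s\,\|\tau_G*\phi_s\|_{L^1}\big]\le4LQ+C\sqrt{nL^3I/\bar s}.
$$

*Proof of Lemma 3.4.* Let $g=\tau_G*\phi_s$ and $U=GS+\mathrm{supp}\,\phi_s$. By Lemma 3.2, $\mathrm{vol}(U)\le e^2ns^L$. Since $\phi_s(\cdot-Gq(x))$ vanishes outside $U$, the same lemma gives $\int_{U^c}\mu_G*\phi_s\le2e_G/s$. Now $\int g=0$ and $g\le\mu_G*\phi_s$, so
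$$
\|g\|_{L^1}=2\int g_+\le2e\sqrt{n\,s^L\|g\|_{L^2}^2}+\frac{4e_G}s. \tag{3}
$$
By Plancherel's theorem,
$$
s^L\|g\|_{L^2}^2=\int|\hat\tau(G^\top\xi/s)|^2\,d\gamma(\xi).
$$
As $G^\top\xi\sim N(0,\|\xi\|^2I_d)$, the expectation of this over $G$ is $\int M(\rho\|\xi\|/\bar s)\,d\gamma(\xi)$. For any $a>0$,
$$
\int_1^2M(\rho a)\,d\rho\le\frac{(1+2a)^4}{a}\,I\le C(a^{-1}+a^3)I .
$$
We apply this with $a=\|\xi\|/\bar s$. Part 3 of Lemma 3.2 and $\bar s\le4$ give $\mathbb E[s^L\|g\|_{L^2}^2]\le CL^3I/\bar s^3$. To finish, multiply (3) by $s\le\bar s$ and use Jensen's inequality and (1). ∎

We now combine the scales. Write $\beta=W_1(\mu,\nu)\in[\epsilon,2]$. Let $\bar s_j=2^j\beta/32$, and let $J$ be the first index with $\bar s_J\ge2$. Then $\bar s_J<4$ and $J+1\le CL$. Apply Lemma 3.3 with $s_j=\bar s_j/\rho$ and take expectations. By (1), Lemma 3.4 and a geometric sum,
$$
\beta\le\frac\beta4+CL^2Q+C\sqrt{nL^3I/\beta}.
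$$
For large $C_1$, Assumption 3.1 makes the second term at most $\beta/4$. Therefore
$$
I\ge\frac{c\beta^3}{nL^3}. \tag{4}
$$
The constant in (4) does not depend on $T$, and the right side is at least $c\,2^{-6L}$. For large $C_0$, the exponential term in Lemma 3.1 thus contributes at most half of it. We obtain $D_\infty^2\ge c\beta^3/(nL^3T)$, which proves the theorem. ∎

## 4 Finite Width Analysis

We now show that one finite network has the same stability for all pairs at once, and keeps it when its weights are perturbed.

**Theorem 4.1 (Stability at Finite Width).** *Let $\delta\in(0,\frac12]$ and $\ell=\log(m/\delta)$. Suppose*
$$
m\ge\frac{C\,nd\,L^4\ell^4}{\epsilon},\qquad R=\frac{c\,\epsilon}{nL^4\ell},
$$
*and draw $m$ independent random neurons $\theta_r$. With probability at least $1-\delta$, the following holds. For every $\Theta'$ with $\max_r\|\theta_r'-\theta_r\|\le R$ and every pair satisfying Assumption 3.1,*
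$$
\frac{c\,W_1(\mu,\nu)^{3/2}}{\sqrt n\,L^2}\le D_{\Theta'}(\mu,\nu)\le4W_1(\mu,\nu).
$$

The perturbation may depend on $\mu$ and $\nu$. The theorem therefore covers rounded weights, and any training procedure that moves each neuron by at most $R$.

Splitting into cases according to whether Assumption 3.1 holds gives a statement about all measures.

**Corollary 4.1.** *On the same event, with $\Lambda=CL^2\sqrt{n/\epsilon}$, all probability measures $\mu,\nu$ on $B$ satisfy*
$$
W_1(\mu,\nu)\le\epsilon+C_1L^2Q_n(\mu)+\Lambda D_{\Theta'}(\mu,\nu).
$$

**Remark 4.1.** Let $F$ be any function on $n$-point clouds that is $1$-Lipschitz in $W_1$. Define $g(y)=\inf_\nu\{F(\nu)+\Lambda\|y-\Phi_\Theta(\nu)\|\}$, with the infimum over $n$-point clouds. Then $g$ is $\Lambda$-Lipschitz, and Corollary 4.1 gives $F-\epsilon\le g\circ\Phi_\Theta\le F$. So one random encoder serves every Lipschitz set function, with a polynomially conditioned decoder.

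### 4.1 Proof of Theorem 4.1

For $x,u\in B$, define the weighted activation pattern
$$
h_{x,u}(w,b)=(w^\top u)\,\mathbb I\{w^\top x+b>0\}.
$$
For $x\ne y$ and $u=(x-y)/\|x-y\|$, every neuron satisfies
$$
\sigma(w^\top x+b)-\sigma(w^\top y+b)=\|x-y\|\int_0^1h_{y+t(x-y),\,u}(w,b)\,dt .
$$
Integrate this over an optimal coupling, and again write $\beta=W_1(\mu,\nu)$. We obtain a probability measure $\lambda$ on $B\times B$ such that, at every neuron,
$$
\Delta=\beta f,\qquad f=\int h_{x,u}\,d\lambda(x,u). \tag{5}
$$

We next replace these patterns by a finite bounded family. Let $\mathcal N\subset B$ be an $m^{-2}$-net of size at most $(3m^2)^d$, and let $\tilde x$ be a nearest net point to $x$. Put $A=2\sqrt\ell$, let $\mathrm{clip}$ denote truncation to $[-A,A]$, and define
$$
\tilde h_{x,u}(w,b)=\mathrm{clip}(w^\top\tilde u)\,\mathbb I\{w^\top\tilde x+b>0\}.
$$
These functions form a family $\mathcal H$ with $\log|\mathcal H|\le Cd\ell$.

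**Lemma 4.1.** *For all $x,u\in B$, we have $\mathbb E(h_{x,u}-\tilde h_{x,u})^2\le C\ell/m^2$. Moreover, with probability at least $1-\delta/2$, we have $\|\mathbf W\|_{\mathrm{op}}\le3\sqrt m$ and*
$$
\frac1m\sum_{r=1}^m\big(h_{x,u}(\theta_r')-\tilde h_{x,u}(\theta_r)\big)^2\le C\Big(\ell R+\frac{d\ell^2}m\Big)
$$
*for all $x,u\in B$ and all $\Theta'$ as in the theorem.*

*Proof of Lemma 4.1.* For any two neurons $\theta,\theta'$,
$$
|h_{x,u}(\theta')-\tilde h_{x,u}(\theta)|\le|w'^\top u-w^\top\tilde u|+(|w^\top\tilde u|-A)_++A\,\mathbb I\{\text{the two indicators differ}\}. \tag{6}
$$
First take $\theta'=\theta$ random. The first term has second moment at most $m^{-4}$, and the second at most $e^{-A^2/2}\le m^{-2}$. The indicators differ with probability at most $\mathbb E|w^\top(x-\tilde x)|/(2T)\le m^{-2}$. This proves the first claim.

Now set $s=2R+3/m$. Each of the following events fails with probability at most $\delta/6$.

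(a) $\|\mathbf W\|_{\mathrm{op}}\le3\sqrt m$. Since $d\le m$, this fails with probability at most $e^{-m/2}$.

(b) For every $u\in\mathcal N$, $\sum_r(|w_r^\top u|-A)_+^2\le Cd\ell$. The square root of this sum is a $1$-Lipschitz function of $\mathbf W$ with mean at most $1$. Gaussian concentration and a union bound give the claim.

(c) For every $x\in\mathcal N$, at most $2ms+Cd\ell$ neurons have $|w_r^\top x+b_r|\le s$. This count is binomial with mean at most $ms$, so it exceeds $2ms+t$ with probability at most $e^{-t}$. We again take a union bound.

Assume all three events. By (a), $\|w_r\|\le3\sqrt m$, and hence
$$
|w_r'^\top u-w_r^\top\tilde u|\le s,\qquad|(w_r'^\top x+b_r')-(w_r^\top\tilde x+b_r)|\le s .
$$
So the indicators in (6) can differ only for neurons counted in (c) at $\tilde x$. Squaring and averaging (6) gives the bound $C(s^2+d\ell/m+A^2s+A^2d\ell/m)$, which has the stated order. ∎

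The next lemma handles all convex combinations at once. Its error decays like $1/m$, which is what keeps the width linear in $n$. The proof is in Appendix B.

**Lemma 4.2.** *Let $\mathcal H$ be a finite family of functions with values in $[-A,A]$, and let $\theta_1,\dots,\theta_m$ be i.i.d. with $m\ge2$. With probability at least $1-\delta'$, every $f$ in the convex hull of $\mathcal H$ satisfies*
$$
\mathbb Ef^2\le\frac{48}m\sum_{r=1}^mf(\theta_r)^2+\frac{CA^2\log^2(m)\log(2|\mathcal H|/\delta')}m .
$$

Assume the events of both lemmas, with $\delta'=\delta/2$. Neither event depends on $\mu$, $\nu$ or $\Theta'$. Let $\tilde f=\int\tilde h_{x,u}\,d\lambda$, which lies in the convex hull of $\mathcal H$, and put $\eta^2=\ell R+d\ell^4/m$. By Minkowski's inequality, both bounds of Lemma 4.1 pass from $(h,\tilde h)$ to $(f,\tilde f)$. Therefore
$$
\begin{aligned}
\frac{D_\infty}\beta=(\mathbb Ef^2)^{1/2}&\le(\mathbb E\tilde f^2)^{1/2}+C\eta\le7\Big(\frac1m\sum_r\tilde f(\theta_r)^2\Big)^{1/2}+C\eta\\
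&\le7\Big(\frac1m\sum_rf(\theta_r')^2\Big)^{1/2}+C\eta=\frac{7D_{\Theta'}}\beta+C\eta .
\end{aligned}
$$
By Theorem 3.1, $(D_\infty/\beta)^2\ge c\epsilon/(nL^4)$. Our choices of $m$ and $R$ thus make the last term at most $D_\infty/(2\beta)$. Hence $D_{\Theta'}\ge D_\infty/14$, and Theorem 3.1 gives the lower bound.

For the upper bound, (5) gives $D_{\Theta'}\le\beta\|\mathbf W'\|_{\mathrm{op}}/\sqrt m\le(3+R)\beta$. ∎

## 5 Lower Bounds

In this section the weights are arbitrary, so the results also apply to trained and hand-designed layers. The first result shows that the stability in Theorem 4.1 is optimal up to logarithms.

**Theorem 5.1 (Limit on Stability).** *Let $2\le n\le(768\epsilon)^{-d}$. For every $m$ and $\Theta$, there are $n$-point clouds with $W_1(\mu,\nu)=\epsilon$ and*
$$
D_\Theta(\mu,\nu)^2\le\frac{C\epsilon^3}n\cdot\frac{\|\mathbf W\|_F^2}{md}.
$$

The last factor fixes the scale of the weights, and it is at most $16$ in Theorem 4.1. The proof is in Appendix C. Our main lower bound needs no normalization.

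**Theorem 5.2 (Limit on Width).** *Let $2\le n\le(768\epsilon)^{-d}$, and suppose*
$$
m\sqrt{\log(4m)}\le\frac{c\,d\,n^{1-1/d}}\epsilon .
$$
*For every $\Theta$ of width $m$, there are $n$-point clouds with $W_1(\mu,\nu)\ge\epsilon$ and $\Phi_\Theta(\mu)=\Phi_\Theta(\nu)$.*

If $d\ge\log_2n$, then $n^{1/d}\le2$. For $\epsilon\le1/1536$, Theorems 4.1 and 5.2 then give $m^*=\tilde\Theta(nd/\epsilon)$.

We use two standard facts about a unit vector $w$. If $p$ is uniform in $B$, then $\mathbb P(|w^\top p|>t)\le2e^{-dt^2/2}$. If $z$ is uniform in $\frac12B$, then $w^\top z$ has density at most $2\sqrt d$.

### 5.1 Proof of Theorem 5.2

Neurons with $w_r=0$ are constant, and rescaling a neuron does not affect collisions. We may therefore assume $\|w_r\|=1$. Define the symmetric convex body
$$
K=\{p\in B:\ |w_r^\top p|\le s\text{ for all }r\in[m]\},\qquad s=\sqrt{2\log(4m)/d}.
$$
A union bound gives $\mathrm{vol}(K)\ge\frac12\mathrm{vol}(B)$. The next lemma, proved in Appendix C, provides a large sphere of long displacements inside $K$.

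**Lemma 5.1.** *Let $K\subset B$ be a symmetric convex body with $\mathrm{vol}(K)\ge\frac12\mathrm{vol}(B)$. For every $k\ge1$, there are an integer $N\ge c_2kd$ and an odd continuous map $v:S^{N-1}\to K^k$ such that $\sum_{i=1}^k\|v_i(\zeta)\|\ge k/32$ for all $\zeta$.*

Set $a=24\epsilon$ and $\rho=8an^{1/d}\le\frac14$. Given $z\in\frac12B$, call neuron $r$ *near* if $|w_r^\top z+b_r|\le2\rho s$. Every other neuron is affine on $z+2\rho K$. Averaging over a uniform $z$, we can fix $z$ so that the number $m_0$ of near neurons satisfies
$$
m_0\le8m\rho s\sqrt d\le C\epsilon n^{1/d}m\sqrt{\log(4m)}.
$$
Apply Lemma 5.1 with $k=\lfloor n/2\rfloor\ge n/3$. If the constant in the theorem is small enough, then $m_0<N$.

By comparing volumes, a maximal $4a$-separated subset of $\rho K$ has at least $\frac12(\rho/4a)^d\ge n$ points. Choose $n$ of them, $p_1,\dots,p_n$. For $\zeta\in S^{N-1}$, let $\mu_\zeta$ be the cloud with points
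$$
z+p_i+av_i(\zeta)\quad\text{and}\quad z+p_{k+i}-av_i(\zeta),\qquad i\in[k],
$$
together with $z+p_n$ when $n$ is odd. All these points lie in $z+2\rho K\subset B$, and their mean does not depend on $\zeta$. So only the near neurons can distinguish these clouds.

Restricted to the near neurons, $\zeta\mapsto\Phi_\Theta(\mu_\zeta)-\Phi_\Theta(\mu_{-\zeta})$ is an odd continuous map from $S^{N-1}$ to $\mathbb R^{m_0}$. Since $m_0<N$, the Borsuk–Ulam theorem gives a zero $\zeta$. Thus $\mu_\zeta$ and $\mu_{-\zeta}$ have identical features.

Finally, a point of $\mu_\zeta$ displaced by $\pm av_i$ is at distance $2a\|v_i\|\le2a$ from its counterpart in $\mu_{-\zeta}$. It is at distance at least $2a$ from every other point of $\mu_{-\zeta}$. Hence
$$
W_1(\mu_\zeta,\mu_{-\zeta})\ge\frac{4a}n\sum_{i=1}^k\|v_i(\zeta)\|\ge\frac a{24}=\epsilon .
$$
This proves the theorem. ∎

### 5.2 Fixed Dimension

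Theorem 4.1 also covers measures that are only close to $n$ atoms. For this stronger guarantee, the linear dependence on $n$ is needed even in a fixed dimension.

**Theorem 5.3 (Limit on Width in Fixed Dimension).** *Fix $d\ge2$ and $\eta\in(0,1)$. Let $n$ be sufficiently large, with $n\le\epsilon^{-(d-1)}$, and let $m\le n^{1-\eta}/\epsilon$. For every $\Theta$ of width $m$, there are probability measures on $B$ with*
$$
W_1(\mu,\nu)\ge\epsilon,\qquad Q_n(\mu)\le C\epsilon\,n^{-\eta/(4d)},\qquad D_\Theta(\mu,\nu)^2\le\frac{C\epsilon^3}{n^3}\cdot\frac{\|\mathbf W\|_F^2}m,
$$
*where $C$ depends only on $d$ and $\eta$.*

When $1/\epsilon$ is polynomial in $n$ and $\|\mathbf W\|_F^2=O(m)$, this pair satisfies Assumption 3.1 and violates the conclusion of Theorem 4.1 for large $n$. The proof is in Appendix C.

## 6 Conclusion and Discussion

A pooled ReLU layer is never injective, but $\tilde O(nd/\epsilon)$ random neurons determine every $n$-point cloud to accuracy $\epsilon$. Their stability is optimal up to logarithms, and so is their number once $d\ge\log_2n$. Three questions remain.

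First, in fixed dimension and for $n\le(768\epsilon)^{-d}$, we only place $m^*$ between $\tilde\Omega(n^{1-1/d}/\epsilon)$ and $\tilde O(n/\epsilon)$. In the range of Theorem 5.3, a polynomially narrower layer would have to give up the guarantee for measures that are only approximately discrete.

Second, our lower bounds concern one hidden layer before pooling. Deeper encoders have many more linear regions per neuron and may have a better dependence on $\epsilon$.

Lastly, Corollary 4.1 shows that any probability measure matching the features of a cloud is close to it. Finding one is a convex problem over measures, but we give no polynomial-time algorithm for it.

## A Technical Proofs for Section 3

*Proof of Lemma 3.1.* Choose a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-T,T]$ and equal to $1$ on $[-T+1,T-1]$, with $|\chi'|,|\chi''|\le C$. Put $\psi_\omega(t)=\chi(t)e^{i\omega t}$. Since $\psi_\omega(t)=\int\psi_\omega''(s)\sigma(t-s)\,ds$,
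$$
\int\psi_\omega(w^\top x)\,d\tau(x)=\int(\chi''+2i\omega\chi'-\omega^2\chi)(s)\,e^{i\omega s}\,\Delta(w,-s)\,ds .
$$
Applying Plancherel's theorem to each of the three terms gives
$$
\int_0^\infty\Big|\int\psi_\omega(w^\top x)\,d\tau\Big|^2\frac{d\omega}{(1+\omega)^4}\le C\int_{-T}^T\Delta(w,b)^2\,db .
$$
The right side has expectation $2CTD_\infty^2$.

For every $\omega$, the inner integral on the left differs from $\hat\tau(\omega w)$ by at most $Z=(\mu+\nu)\{x:|w^\top x|>T-1\}$. Since $Z\le2$, the Gaussian tail bound gives $\mathbb EZ^2\le2\,\mathbb EZ\le8e^{-(T-1)^2/2}$. Combining the two estimates proves the lemma. ∎

*Proof of Lemma 3.2.* Fix a smooth even probability density $\kappa$ supported in $[-1,1]$. Let $\varphi=\mathbb I_{[-1/2,1/2]}*(L\kappa(L\,\cdot))$ and $\phi(z)=\prod_{l=1}^L\varphi(z_l)$. The support of $\phi$ lies in a centered cube of side $1+2/L\le2$, whose volume is at most $e^2$. This proves part 1.

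We have $0\le\varphi\le1$ and $\varphi'(t)=L\kappa(L(t+\frac12))-L\kappa(L(t-\frac12))$. Hence
$$
\|\varphi\|_{L^2}^2\le1,\qquad\|\varphi'\|_{L^1}\le2,\qquad\|\varphi'\|_{L^2}^2\le CL,\qquad\|\varphi''\|_{L^2}^2\le CL^3 .
$$
Shifting one coordinate at a time proves part 2.

For part 3, $\gamma$ is a product measure. By Plancherel's theorem, each factor has mass at most $1$, second moment at most $CL$ and fourth moment at most $CL^3$. So
$$
\int\|\xi\|^4\,d\gamma\le L\cdot CL^3+L^2(CL)^2\le CL^4,
$$
and Hölder's inequality gives $\int\|\xi\|^3d\gamma\le CL^3$. The marginal of $(\xi_1,\xi_2)$ has mass at most $1$ and density at most $(2\pi)^{-2}$. Therefore $\int\|\xi\|^{-1}d\gamma\le\int\|(\xi_1,\xi_2)\|^{-1}d\gamma\le2$. ∎

## B Technical Proofs for Section 4

*Proof of Lemma 4.2.* By scaling, assume $A=1$. Let $P$ be the law of $\theta_1$ and let $\hat P$ be the empirical measure. For a fixed event $E$, the Chernoff bound gives
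$$
P(E)\le2\hat P(E)+8a/m \tag{7}
$$
with probability at least $1-e^{-a}$. For $1\le j\le J=\lceil\log_2m\rceil$, set
$$
t_j=2^{-j},\qquad k_j=\lceil32\log(2m)/t_j^2\rceil,\qquad a_j=k_j\log(2|\mathcal H|/\delta').
$$
Apply (7) with $a=a_j$ to $E=\{|g|>3t_j/4\}$, for every average $g$ of $k_j$ elements of $\mathcal H$, repetitions allowed. The total failure probability is at most $\sum_j(\delta'/2)^{k_j}\le\delta'$. Assume there is no failure.

Let $f$ be a convex combination of elements of $\mathcal H$. Let $g$ be the average of $k_j$ independent draws from its mixing distribution. At each fixed $\theta$, Hoeffding's inequality gives $|g(\theta)-f(\theta)|\le t_j/4$ except with probability $1/m$. Averaging (7) over $g$ yields
$$
P(|f|>t_j)\le2\hat P(|f|>t_j/2)+\frac{3+8a_j}m. \tag{8}
$$
Pointwise,
$$
f^2\le t_J^2+4\sum_jt_j^2\,\mathbb I\{|f|>t_j\},\qquad\sum_jt_j^2\,\mathbb I\{|f|>t_j/2\}\le6f^2 .
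$$
Multiply (8) by $4t_j^2$ and sum over $j$. The lemma follows because $t_J\le1/m$ and $\sum_jt_j^2a_j\le C\log^2(m)\log(2|\mathcal H|/\delta')$. ∎

## C Technical Proofs for Section 5

*Proof of Theorem 5.1.* Let $k=\lfloor n/2\rfloor$ and $a=\epsilon n/(2k)\le3\epsilon/2$. By comparing volumes, $\frac14B$ contains $4a$-separated points $p_1,\dots,p_k$. Independently draw $z$ uniform in $\frac12B$, a vector $v$ uniform on the sphere of radius $a$, and uniform signs $s_1,\dots,s_k$.

For each $i$, give one cloud the two points $z+p_i\pm v$, and give the other two copies of $z+p_i$. The sign $s_i$ decides which cloud gets which. If $n$ is odd, add the origin to both. The positive and negative parts of $\mu-\nu$ have mass $2k/n$ and supports at distance $a$, and they can be matched at that distance. So $W_1=2ka/n=\epsilon$.

Using $\sigma(t+y)+\sigma(t-y)-2\sigma(t)=(|y|-|t|)_+$, we have
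$$
\Delta(w,b)=\frac1n\sum_{i=1}^ks_i\big(|w^\top v|-|w^\top(z+p_i)+b|\big)_+ .
$$
This vanishes if $w=0$. Otherwise, averaging over the signs, then $z$, then $v$ gives
$$
\mathbb E\,\Delta(w,b)^2\le\frac k{n^2}\cdot\frac{2\sqrt d}{\|w\|}\cdot\frac23\,\mathbb E|w^\top v|^3\le\frac{C\epsilon^3\|w\|^2}{nd}.
$$
Average this over the neurons, and choose an outcome at which $D_\Theta^2$ is at most its expectation. ∎

*Proof of Lemma 5.1.* Let $\Pi$ be the nearest-point projection onto $K$. It is odd and $1$-Lipschitz. For $\zeta=(\zeta_1,\dots,\zeta_k)\in S^{kd-1}$, define
$$
v_i(\zeta)=\Pi(\sqrt k\,\zeta_i),\qquad F(\zeta)=\frac1k\sum_i\|v_i(\zeta)\| .
$$
The function $F$ is even, and it is $1$-Lipschitz by the Cauchy–Schwarz inequality.

We bound its mean from below. Let $\varrho(u)=\max\{t:tu\in K\}\le1$. For a uniform unit vector $u$,
$$
\mathbb E\varrho\ge\mathbb E\varrho^d=\mathrm{vol}(K)/\mathrm{vol}(B)\ge\tfrac12 .
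$$
For uniform $\zeta$, the vector $g=\sqrt k\,\zeta_1$ has a uniform direction $u$ that is independent of its length. It satisfies $\mathbb E\|g\|^2=1$ and $\mathbb E\|g\|^4\le3$. The Paley–Zygmund inequality gives $\mathbb P(\|g\|\ge\frac12)\ge\frac3{16}$. Also
$$
\|\Pi g\|\ge\|g\|-\mathrm{dist}(g,K)\ge\min\{\|g\|,\varrho(u)\}.
$$
Since $\min\{\frac12,\varrho\}\ge\varrho/2$, we obtain $\mathbb EF\ge3/64$.

We now use Milman's theorem (Milman and Schechtman, 1986, Chapter 2). For every $t>0$ there is $c(t)>0$ such that every $1$-Lipschitz function on $S^{D-1}$ is within $t$ of its mean on the unit sphere of some subspace of dimension at least $\lfloor c(t)D\rfloor$. With $t=1/64$ and $D=kd$, we get $F\ge1/32$ on such a sphere. If this dimension bound is zero, we instead use the line through a maximizer of $F$. In both cases the dimension is at least $c_2kd$, and restricting $v$ to this sphere proves the lemma. ∎

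*Proof of Theorem 5.3.* In this proof, constants may depend on $d$ and $\eta$. Set
$$
H=n^{\eta/(4d)},\qquad q=\lceil8d/\eta\rceil+1,\qquad\rho=\epsilon n^{1/(d-1)}/H\le1/H .
$$
Then $H^{q-1}\ge n^2$. Draw a uniform unit vector $u$ and an independent $z$ uniform in $\frac12B$. Let $\lambda$ be a fixed smooth radial probability density on the unit ball of $u^\perp$, dilated to radius $\rho$. For $0\le j\le q$, place a translate of $\lambda$ at $z+j\epsilon u$ with mass $2^{1-q}\binom qj$. The even layers form $\mu$ and the odd layers form $\nu$.

For large $n$, both measures are supported in $B$. Their supports are $\epsilon$ apart, so $W_1\ge\epsilon$. Covering each layer by a grid gives $Q_n(\mu)\le C\rho n^{-1/(d-1)}=C\epsilon/H$.

Consider a neuron with $\|w\|=1$, and let $\alpha$ be the length of the projection of $w$ onto $u^\perp$. Since $q\ge2$, the two measures have the same mean. Thus $\Delta=0$ unless
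$$
|w^\top z+b|\le\rho\alpha+q\epsilon. \tag{9}
$$
Moreover, $\Delta$ is $\pm2^{1-q}$ times a $q$-th finite difference, with step $\epsilon w^\top u$, of $g(t)=\int\sigma(t+w^\top y)\,d\lambda(y)$. The function $g''$ is a fixed smooth density dilated by $\rho\alpha$, so $|g^{(q)}|\le C(\rho\alpha)^{1-q}$. If $\rho\alpha\ge H\epsilon$, it follows that
$$
|\Delta|\le C\epsilon H^{1-q}\le C\epsilon n^{-2}. \tag{10}
$$

Call the neuron *bad* if $\rho\alpha<H\epsilon$ and (9) holds. Since $\mathbb P(\alpha<t)\le Ct^{d-1}$, a neuron is bad with probability at most
$$
CH^{2(d-1)}n^{-1}\cdot H\epsilon\le C\epsilon n^{\eta/2-1}.
$$
For large $n$, with probability at least $3/4$, none of the $m$ neurons is bad.

Condition (9) has probability at most $C(\rho+\epsilon)\le C\epsilon n$. By (10),
$$
\mathbb E\big[\Delta^2\,\mathbb I\{\text{not bad}\}\big]\le C\epsilon^3n^{-3}.
$$
For a general neuron, this bound is multiplied by $\|w\|^2$. Summing over the neurons and applying Markov's inequality, we find $(u,z)$ for which no neuron is bad and $D_\Theta^2\le C\epsilon^3n^{-3}\|\mathbf W\|_F^2/m$. ∎
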